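# FEASIBILITY PROBLEMS IN THE MAXIMUM NORM CAN REQUIRE POLYNOMIALLY MORE QUASI-SUBGRADIENTS THAN THE METRIC ENTROPY OF THEIR DOMAIN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bregman projections adapt a quasi-subgradient method to the geometry of its domain. We ask whether the best possible method always needs only about as many oracle calls as the metric entropy of a convex domain. The answer is negative for constraints that are 1-Lipschitz in the maximum norm. For a sequence of tolerances $\gamma\to0$, we construct symmetric polytopes, of dimension polynomial in $1/\gamma$, whose entropy at scale $\gamma$ is $O(\gamma^{-1}\log^2(1/\gamma))$, but on which every randomized method needs $\Omega(\gamma^{-4/3})$ calls for quasi-convex feasibility. Each polytope is a product of two sets that need only $O(\gamma^{-1}\log^3(1/\gamma))$ calls each. The gap passes to stochastic feasibility for methods that query each sampled constraint once. A smaller polynomial gap holds for convex constraints with exact subgradients, for deterministic methods that query inside the domain.

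**Keywords.** Bregman projection; Metric entropy; Oracle complexity; Quasi-convex programming; Stochastic feasibility problem.

## 1. INTRODUCTION

Let $C\subseteq\mathbb R^n$ be compact and convex, and let $\{f_\omega:\omega\in I\}$ be quasi-convex functions indexed by a probability space. The *stochastic quasi-convex feasibility problem* (SQFP) asks for a point with

$$x\in C\quad\text{and}\quad f_\omega(x)\le0\ \text{ for almost every }\omega\in I.\tag{1.1}$$

With a single function it is the *quasi-convex feasibility problem* (QFP).

Random subgradient methods for convex constraints were developed in [16, 19], quasi-subgradient methods in [7, 12, 13], and a method for the SQFP in [14]. Hu, Li, Yang and Yu [11] introduced a Bregman projection into the last of these and obtained rates under an error bound. One of their motives is that a kernel suited to $C$ can make the cost almost independent of $n$. This leads to the question of how few oracle calls the geometry of $C$ permits, over all kernels and all methods.

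For a cube, the center-of-gravity method reaches tolerance $\gamma$ in $O(n\log(1/\gamma))$ calls. For high-dimensional $\ell_p$ balls in their own norms, mirror descent is essentially optimal [17], and it has a universality property in online optimization [21]. Recent work treats domains that do not match the norm [6, 15]. In particular, Bullins, Guzmán, Martínez-Rubio and Molina [6], whose work is the closest to ours, relate oracle complexity to the sequential fat-shattering dimension of [20]. That dimension is bounded by the metric entropy $H(C,\cdot)$, the logarithm of the covering number. These results suggest two general principles.

- About $H(C,\gamma)$ calls should suffice on every convex domain. This would be a dimension-free form of the center-of-gravity theorem.
- The cost on a product of two domains should be about the sum of their costs, since dimensions, entropies and Bregman kernels all add.

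We show that both principles fail in the maximum norm. For large primes $q$ we obtain the following bounds, where $\widetilde O$ hides powers of $\log q$. In both rows the tolerance is of order $q^{-3}$, the dimension is polynomial in $q$, and the domain is a product of two symmetric polytopes.

| Constraint | Methods | Entropy | Calls on each factor | Calls on the product |
|---|---|---|---|---|
| Quasi-convex (Theorem 4.1) | randomized, arbitrary queries | $\widetilde O(q^3)$ | $\widetilde O(q^3)$ | $\Omega(q^4)$ |
| Convex (Theorem 4.2) | deterministic, queries in $C$ | $\widetilde O(q^7)$ | $\widetilde O(q^7)$ | $\Omega(q^8)$ |

Hence neither the entropy nor the sequential fat-shattering dimension determines the complexity at a given tolerance, even up to factors polylogarithmic in $n/\gamma$. Corollary 4.1 gives the consequence for the SQFP. We know of no earlier lower bound that exceeds the entropy on a convex domain without restricting memory or parallelism.

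Such gaps are familiar on nonconvex domains [2, 4]. A method that must guess a hidden unit vector can be forced to exclude the candidates one at a time. Convexifying this example normally destroys the gap, because averages of the candidates supply the missing entropy. Our idea is to chain many guessing problems and to split the identity matrix of each into a low-rank part and a uniformly small correction. The low-rank part uses coordinates shared by all candidates. The correction is stored at coordinates determined by the answers to the earlier problems. Each candidate then sees exact identity matrices, while in an average of many candidates most corrections become negligible.

Section 2 contains preliminaries. Section 3 defines the complexities and gives the upper bounds. Section 4 constructs the domains and proves the lower bounds.

## 2. NOTATIONS AND PRELIMINARY RESULTS

We write $\|\cdot\|$ for the maximum norm, $\|\cdot\|_1$ for its dual and $|\cdot|$ for the Euclidean norm. Lipschitz constants refer to $\|\cdot\|$. We put $[m]=\{1,\dots,m\}$. Logarithms are natural unless a base is shown, and $K$ denotes absolute constants that may change from line to line.

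### 2.1. Quasi-subdifferential

A function is quasi-convex if its sublevel sets are convex. Its quasi-subdifferential is

$$\partial^Qf(x)=\{g:\langle g,y-x\rangle\le0\text{ whenever }f(y)<f(x)\}.$$

The next fact is standard; see [13] and [11, Lemma 2.1].

**Lemma 2.1.** *Let $f$ be quasi-convex and 1-Lipschitz, with $f(x^*)\le0$ and $f(x)>\gamma>0$. Let $g\in\partial^Qf(x)$ and $\|g\|_1=1$. Then $\langle g,y-x\rangle\le0$ whenever $\|y-x^*\|\le\gamma$. In particular, $\langle g,x-x^*\rangle\ge\gamma$.*

*Proof.* Every such $y$ satisfies $f(y)\le\gamma<f(x)$. Maximizing over $y$ gives the last claim. □

### 2.2. Metric entropy

Let $H(C,\delta)$ be the logarithm of the least number of $\|\cdot\|$-balls of radius $\delta$ that cover $C$. Then

$$H(C_1\times C_2,\delta)\le H(C_1,\delta)+H(C_2,\delta),\qquad H([-\Lambda,\Lambda]^D,\delta)\le D\log\frac{2\Lambda}{\delta}\quad(\delta\le\Lambda).\tag{2.1}$$

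The sequential fat-shattering dimension $\operatorname{sfat}(C,\delta)$ is the largest depth of a complete binary tree with the following labels. Each inner node carries a pair $(g,s)$ with $\|g\|_1\le1$. Each leaf carries a point $x\in C$ such that, at every ancestor, $\langle g,x\rangle\ge s+\delta/2$ or $\langle g,x\rangle\le s-\delta/2$ according to the branch taken. Points at distinct leaves are at least $\delta$ apart, so

$$\operatorname{sfat}(C,\delta)\le H(C,\delta/3)/\log2.\tag{2.2}$$

### 2.3. Probabilistic tools

We use Hoeffding's inequality and the following cap estimate. If $e$ is uniform on the unit sphere of $\mathbb R^m$, then for every $z\in\mathbb R^m$ and $\sigma>0$,

$$\Pr(|\langle e,z\rangle|>\sigma|z|)\le2\exp(-m\sigma^2/2).\tag{2.3}$$

**Lemma 2.2.** *Let $m$ hidden letters be independent and uniform in an alphabet of size $s\ge2$. An adaptive randomized procedure accesses them only by tests of the form "is the $j$th letter equal to $p$?". Call a letter confirmed once a test on it is positive. The probability that all letters are confirmed with at most $m(s-1)/4$ negative tests is at most $e^{-m/8}$.*

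*Proof.* We may discard repeated tests and tests on confirmed letters, and let the procedure continue until all letters are confirmed. Given the past, the $(r+1)$th test on a letter is positive with probability $1/(s-r)$. The numbers of negative tests on the different letters are therefore independent and uniform on $\{0,\dots,s-1\}$. Apply Hoeffding's inequality to their sum. □

## 3. FEASIBILITY PROBLEMS AND A METHOD WITH BREGMAN PROJECTION

### 3.1. Oracle complexity

**Assumption 3.1.** The function $f:\mathbb R^n\to\mathbb R$ is quasi-convex and 1-Lipschitz, and $f(x^*)\le0$ for some $x^*\in C$.

An oracle returns, at a query $x$, the value $f(x)$ and some $g\in\partial^Qf(x)$ with $\|g\|_1=1$. A method knows $C$ and has unlimited memory and computing power. It must return $\hat x\in C$ with $f(\hat x)\le\gamma$, for every admissible function and oracle.

**Definition 3.1.** The least number of calls that suffices is denoted as follows.

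- $\mathcal N_{\rm ran}(C,\gamma)$ refers to randomized methods that may query anywhere and succeed with probability at least $1/2$.
- $\mathcal N_{\rm det}(C,\gamma)$ refers to deterministic methods that query in $C$.
- $\mathcal N_{\rm cvx}(C,\gamma)$ refers to deterministic methods that query in $C$, when $f$ is also convex and the oracle returns $f(x)$ and an ordinary subgradient.

Both $\mathcal N_{\rm ran}$ and $\mathcal N_{\rm cvx}$ are at most $\mathcal N_{\rm det}$. By Grünbaum's theorem [10], a cut through the centroid of a convex body retains at most a fraction $1-1/e$ of its volume. With Lemma 2.1 this gives the classical bound

$$\mathcal N_{\rm det}([-\Lambda,\Lambda]^D,\gamma)\le KD\log(2\Lambda/\gamma)\qquad(\gamma\le\Lambda).\tag{3.1}$$

### 3.2. A quasi-subgradient method with a multiscale kernel

We need one more upper bound. It is an entropy version of the chaining arguments of online learning; compare [6, 8].

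Let $C\subseteq[-1,1]^n$, $\gamma\in(0,1]$, $\rho=\gamma/8$ and $J=\lceil\log_2(1/\rho)\rceil$. For $0\le j<J$, partition $C$ into at most $e^{H(C,2^j\rho)}$ sets of diameter at most $2^{j+1}\rho$, called $j$-cells. Let $A_1$ contain one point of each $0$-cell. For a probability vector $\mu$ on $A_1$, let $\mu^{(j)}$ be the induced distribution on the $j$-cells. We use the kernel and Bregman distance

$$\varphi(\mu)=\sum_{j<J}2^j\sum_B\mu^{(j)}(B)\log\mu^{(j)}(B),\qquad \mathscr D_\varphi(\mu',\mu)=\sum_{j<J}2^j\,{\rm KL}(\mu'^{(j)}\,\|\,\mu^{(j)}).$$

**Algorithm 3.1.** *At step $k$, let $\mu_k$ minimize $\varphi$ among the probability vectors on $A_k$, and query $x_k=\sum_a\mu_k(a)a$. If $f(x_k)\le\gamma$, return $x_k$. Otherwise use the returned vector $g_k$ to set*

$$A_{k+1}=\{a\in A_k:\langle g_k,x_k-a\rangle\ge6\rho\}.$$

**Proposition 3.1.** *For compact convex $C\subseteq[-1,1]^n$ and $\gamma\in(0,1]$,*

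$$\mathcal N_{\rm det}(C,\gamma)\le1+\frac12\sum_{j<J}2^jH(C,2^j\gamma/8)\le1+\frac8\gamma H(C,\gamma/8).$$

*Proof.* Let $a^*\in A_1$ lie in the $0$-cell of $x^*$. By Lemma 2.1, it is never discarded.

Consider a step with $f(x_k)>\gamma$, and put $\Delta(a)=\max\{0,6\rho-\langle g_k,x_k-a\rangle\}$. The $\mu_k$-mean of $\Delta$ is at least $6\rho$. Comparison with $a^*$ gives $\Delta\le2\le2^{J+1}\rho$, so

$$\Delta\le2\rho+\sum_{j<J}2^{j+1}\rho\,\mathbf 1[\Delta>2^{j+1}\rho].$$

If $\Delta(a)>2^{j+1}\rho$, the $j$-cell of $a$ misses $A_{k+1}$. Let $\pi_j$ be the total $\mu_k$-mass of the $j$-cells that miss $A_{k+1}$. Taking means gives $\sum_j2^j\pi_j\ge2$.

The minimizer $\mu_k$ is positive on $A_k$. Hence $\varphi(\mu)-\varphi(\mu_k)=\mathscr D_\varphi(\mu,\mu_k)$ for all $\mu$ on $A_k$, and $\mu_{k+1}$ is a Bregman projection of $\mu_k$. The $j$th divergence in $\mathscr D_\varphi(\mu_{k+1},\mu_k)$ is at least $-\log(1-\pi_j)\ge\pi_j$. Thus the step raises $\varphi$ by at least $2$. Since $-\sum_j2^jH(C,2^j\rho)\le\varphi\le0$, the result follows. □

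## 4. COMPLEXITY ANALYSIS

Throughout this section, $q$ is a sufficiently large prime.

### 4.1. Basic construction

Let $\mathcal P$ be the set of the $N=q^3$ polynomials of degree at most two over $\mathbb F_q$. We call them *letters*. Let $a_p\in\{0,1\}^{q^2}$ be the indicator of the graph of $p$, and define the $N\times N$ matrices

$$G(p,p')=\langle a_p,a_{p'}\rangle/q,\qquad E={\rm Id}-G.$$

Distinct letters agree at no more than two points, so all entries of $E$ lie in $[-2/q,0]$. This low-rank approximation of the identity is well known [1, 9].

Fix an integer $1\le S\le q^{20}$ and put $R=q^{11}S$. A *word* is a sequence

$$w=(t_1,p_1,\dots,t_q,p_q),\qquad t_l\in[S],\quad p_l\in\mathcal P.$$

The *tags* $t_l$ are needed only for convex constraints. The *node* of $w$ at level $l$ is the prefix $w^l=(t_1,p_1,\dots,p_{l-1},t_l)$. It does not include $p_l$.

To each node $v$ and letter $p$ we shall assign a number $h(v,p)\in[R]$. If $v$ has level $l$ and last tag $t$, this defines the coordinate

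$$\kappa(v,p)=(l,p,t,h(v,p))\in\mathcal K:=[q]\times\mathcal P\times[S]\times[R].$$

We say that $v$ *uses* this coordinate. Define $y^w\in\mathbb R^{\mathcal K}$ by

$$y^w(\kappa(w^l,p))=E(p,p_l)\qquad(l\in[q],\ p\in\mathcal P),$$

with all other entries zero. Put

$$Y=\operatorname{conv}\{\pm y^w:w\text{ is a word}\}.$$

The ambient dimension is $q^{15}S^2$. The definitions give

$$G(p,p_l)+y^w(\kappa(w^l,p))=\mathbf 1[p=p_l],\tag{4.1}$$

$$\sum_{t,r}|y(l,p,t,r)|\le2/q\qquad(y\in Y,\ l\in[q],\ p\in\mathcal P).\tag{4.2}$$

**Lemma 4.1.** *The map $h$ can be chosen so that, for every $1\le k\le q^4$ and every $k$ words, at most $kq$ coordinates are used by two distinct nodes of these words.*

*Proof.* Choose the values of $h$ independently and uniformly. Fix $k$ words and reveal the at most $kqN$ relevant values one at a time. Each repeats a previously used coordinate with conditional probability at most $k/R$. The probability of at least $kq$ repeats is therefore at most

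$$\binom{kqN}{kq}(k/R)^{kq}\le(eNk/R)^{kq}.$$

There are $(NS)^{kq}$ tuples of words, and $eN^2Sk/R\le e/q$. The total failure probability is at most $\sum_{k\ge1}(e/q)^{kq}<1$. □

Fix such an $h$. The following estimate is the main step.

**Lemma 4.2.** *For $q^{-4}\le\delta\le1$, we have $H(Y,\delta)\le K\delta^{-1}\log^2q$.*

*Proof.* Every point of $Y$ is a difference of two vectors $y=\sum_w\mu(w)y^w$, where $\mu\ge0$ has total mass at most one. Let $\delta\ge q^{-4}/8$. We describe such a $y$ within $4\delta$ by a list of at most $K\delta^{-1}\log q$ integers, each of absolute value at most $q^K$. Counting lists then bounds $H(Y,8\delta)$ and proves the lemma.

We may assume that $\mu\neq0$ and $\delta<2/q$. Put $\theta=q\delta/2<1$, so that

$$\|Ez\|\le\delta\|z\|_1/\theta\qquad(z\in\mathbb R^{\mathcal P}).\tag{4.3}$$

For a node $v$ of level $l$, let $\mu(v)$ be the mass of the words with $w^l=v$. Let $z_v(p)$ be the mass of those that also have $p_l=p$. For a coordinate $\kappa=(l,p,t,r)$,

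$$y(\kappa)=\sum_{v\text{ uses }\kappa}(Ez_v)(p).\tag{4.4}$$

*Step 1: heavy nodes.* Call $v$ *heavy* if $\mu(v)\ge\theta$. There are at most $q/\theta=2/\delta$ heavy nodes, and the parent of a heavy node is heavy. List them level by level. For each, record the position of its parent and its last letter (if any), its last tag, and its mass rounded down to a multiple of $\theta^2$.

*Step 2: the vectors $Ez_v$ for heavy $v$.* Write $z_v=z_v'+z_v''$, where $z_v'$ comes from the words whose next node is also heavy. At level $q$ put $z_v'=0$. There are at most $1/\theta$ heavy children of $v$. Hence Step 1 determines $z_v'$ within $\theta$ in $\|\cdot\|_1$, and $Ez_v'$ within $\delta$.

Let $b_v=\|z_v''\|_1/\theta$. A word contributes to $z_v''$ only at its last heavy node. Therefore

$$\sum_{v\text{ heavy}}qb_v\le q/\theta=2/\delta.\tag{4.5}$$

We describe $Ez_v''$ within $2\delta$, distinguishing three cases.

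(a) If $b_v\le1$, use zero and (4.3).

(b) If $1<b_v\le q$, use Maurey's sampling argument [18]. Draw $m=\lceil b_v^2\log(2N)\rceil$ letters from $z_v''/\|z_v''\|_1$, and average the corresponding columns of $\theta b_vE$. The entries range over an interval of length $b_v\delta$. By Hoeffding's inequality, the error exceeds $\delta$ in some row with probability at most $2Ne^{-2m/b_v^2}<1$. Record a successful sample and $\lfloor b_v\rfloor$. Replacing $b_v$ by its integer part adds error at most $\delta$. This uses at most $Kqb_v\log q$ integers.

(c) If $b_v>q$, use $Ez_v''=z_v''-Gz_v''$. Round $z_v''$ down to multiples of $\delta$, which leaves at most $qb_v/2$ nonzero entries. Also round the $q^2$ entries of $\sum_pz_v''(p)a_p$ to multiples of $\delta$. Each $a_p$ has $q$ ones, so this determines $Gz_v''$ within $\delta$. Since $q^2<qb_v$, at most $Kqb_v$ integers are used.

By (4.5), all the vectors $Ez_v$ with $v$ heavy are described within $3\delta$ by $K\delta^{-1}\log q$ integers. This includes the case labels and the lengths of the sublists.

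*Step 3: crowded coordinates.* Call a coordinate *crowded* if the nodes using it can be split into two groups, each of mass at least $\theta$. Draw $k=\lceil2/\theta\rceil\le q^4$ independent words from the normalization of $\mu$. For each crowded coordinate, both groups are hit with probability at least $1-2e^{-2}>1/2$. By Lemma 4.1, there are at most $2kq\le12/\delta$ crowded coordinates. Record them, together with the values of $y$ there rounded to multiples of $\delta$.

*Step 4: the other coordinates.* Let $\kappa=(l,p,t,r)$ be a coordinate that is not crowded. If a heavy node $v$ uses it, the other nodes using it have total mass below $\theta$. By (4.3) and (4.4), the recorded approximation of $(Ez_v)(p)$ is within $4\delta$ of $y(\kappa)$.

If no heavy node uses $\kappa$, the nodes using it have total mass below $3\theta$. Otherwise, collecting them until their mass first reaches $\theta$ would show that $\kappa$ is crowded. Hence $|y(\kappa)|\le3\delta$, and we use zero.

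The list and the fixed map $h$ determine which case applies. The description is complete. □

### 4.2. Lower bound for quasi-convex constraints

**Theorem 4.1.** *Let $q$ be a sufficiently large prime, let $S=1$, and put*

$$C=[-1,1]^{q^3}\times Y\subseteq[-1,1]^n,\qquad n=q^{15}+q^3.$$

*The following hold in the maximum norm.*

(i) *$H(C,\delta)\le K(q^3+\delta^{-1})\log^2q$ for $q^{-4}\le\delta\le1$.*

(ii) *Each of the two factors $C'$ satisfies $\mathcal N_{\rm det}(C',\gamma)\le K(q^3+\gamma^{-1})\log^3q$ for $8q^{-4}\le\gamma\le1$.*

(iii) *$\mathcal N_{\rm ran}(C,\gamma)\ge\frac q{128}\min\{q^3,\gamma^{-1}\}$ for $0<\gamma\le1/16$.*

*Proof.* Assertion (i) follows from (2.1) and Lemma 4.2. Assertion (ii) follows from (3.1) for the cube, and from Proposition 3.1 and Lemma 4.2 for $Y$. We prove (iii).

*The instances.* Let $s=\min\{q^3,\lfloor1/(8\gamma)\rfloor\}\ge2$, and fix an ordered set $\mathcal A$ of $s$ letters. Write $x=(u_1,\dots,u_q,y)$ with $u_l\in\mathbb R^{q^2}$. For a node $v$ of level $l$, define

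$$\lambda_{v,p}(x)=\frac12\Big(\frac{\langle a_p,u_l\rangle}q+y(\kappa(v,p))\Big),\qquad \bar\lambda_v(x)=\frac1s\Big(\frac12-\sum_{p\in\mathcal A}\lambda_{v,p}(x)\Big).$$

The gradients of these affine functions have $\|\cdot\|_1$-norm one. For a word $w$ with letters in $\mathcal A$, let $\mathcal B_l$ consist of $\bar\lambda_{w^l}$ followed by the $\lambda_{w^l,p}$ with $p\in\mathcal A\setminus\{p_l\}$, in order. Fix numbers $2\gamma\ge c_1>\dots>c_q>\gamma$, and set

$$f_w(x)=\max_{l\in[q]}\ \max_{b\in\mathcal B_l}\ \min\{b(x),c_l\}.$$

This function is quasi-convex and 1-Lipschitz. By (4.1), every $b\in\mathcal B_l$ vanishes at $(a_{p_1},\dots,a_{p_q},y^w)\in C$. Thus Assumption 3.1 holds.

The oracle returns the gradient of the first $b$ whose term attains the maximum, with levels taken in increasing order. This is a quasi-subgradient. Indeed, $f_w(x')<f_w(x)$ implies $\min\{b(x'),c_l\}<\min\{b(x),c_l\}$, and hence $b(x')<b(x)$.

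*Simulation by tests.* Given a query $x$, process the levels $l=1,2,\dots$ as follows. On reaching level $l$, the earlier letters are confirmed, so $v=w^l$ is known.

If $\bar\lambda_v(x)\ge c_l$, stop. Otherwise, since $c_l\le1/(4s)$,

$$\sum_{p\in\mathcal A}\lambda_{v,p}(x)>\tfrac12-sc_l\ge sc_l.$$

Take the first $p\in\mathcal A$ with $\lambda_{v,p}(x)\ge c_l$, and test whether $p_l=p$. Stop if the test is negative, and otherwise pass to the next level.

Suppose that the process stops at level $l$. It has then found the first member of $\mathcal B_l$ with value at least $c_l$. All terms of later levels are smaller than $c_l$, and all terms of earlier levels are known. So the oracle's answer is determined. If the process does not stop, every letter is confirmed and the answer is again determined.

Each call is thus simulated with at most one negative test. At a point with $f_w(x)\le\gamma$ the process cannot stop, so it confirms all letters without a negative test.

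*Conclusion.* Choose the letters of $w$ independently and uniformly in $\mathcal A$. Run the simulation on the queries and on the output. By Lemma 2.2, a method making at most $q(s-1)/4$ calls succeeds with probability at most $e^{-q/8}<1/2$. This also holds for some fixed $w$. Finally,

$$q(s-1)/4\ge qs/8\ge q\min\{q^3,\gamma^{-1}\}/128.\qquad\square$$

For the SQFP, call $x\in C$ a *$(\gamma,\varepsilon)$-solution* if $\Pr(f_\omega(x)>\gamma)\le\varepsilon$.

**Corollary 4.1.** *Let $C$ be as in Theorem 4.1, $\gamma=q^{-3}$ and $0<\varepsilon\le1/2$. Consider consistent problems (1.1) with 1-Lipschitz quasi-convex constraints, measurable in $\omega$ and accessed through independent draws. The goal is a $(\gamma,\varepsilon)$-solution with probability at least $1/2$.*

(i) *Every method making one oracle call per draw needs at least $q^4/(1024\varepsilon)$ draws in the worst case.*

(ii) *If each drawn constraint may be evaluated arbitrarily often, then $Kq^3\log^2q/\varepsilon$ draws suffice.*

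*Proof.* (i) Let $\omega$ be uniform on $[0,1]$. Take $f_\omega=f_w$ for $\omega\le2\varepsilon$ and $f_\omega=0$ otherwise, with $w$ random as above. A solution must satisfy $f_w\le\gamma$. Put $T=q(s-1)/4\ge q^4/128$. With at most $T/(8\varepsilon)$ draws, Markov's inequality shows that $f_w$ is called more than $T$ times with probability at most $1/4$. The success probability is then at most $1/4+e^{-q/8}<1/2$.

(ii) Take a $\gamma$-net of $C$ consisting of at most $e^{H(C,\gamma/2)}$ points of $C$. Return a net point at which all $m$ drawn constraints are at most $\gamma$. One exists almost surely, by consistency. A union bound shows that the failure probability is at most $e^{H(C,\gamma/2)-\varepsilon m}$. □

**Remark 4.1.** Assertion (i) covers the iteration of [11], with any kernel and stepsizes, when its index sets consist of independent draws. It also covers methods that retain all previous cuts. Replacing $f_w$ by $(\max\{f_w,0\})^\beta$ gives the same lower bounds under a Hölder condition of order $\beta\in(0,1]$, at tolerance $\gamma^\beta$.

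### 4.3. Lower bound for convex constraints

The truncations $c_l$ keep later levels out of the oracle's answers, and they destroy convexity. For convex constraints we instead hide later levels by random tags and a random rotation. We also add a small term that dominates their effect, an idea related to the wall function of [5]. Using many words in parallel makes that term negligible at the solution.

**Theorem 4.2.** *Let $q$ be a sufficiently large prime, let $S=q^{20}$, and put*

$$C=[-2q^6,2q^6]^{2q^7}\times Y^{q^4}\subseteq\mathbb R^n,\qquad n\le q^{60}.$$

*The following hold in the maximum norm.*

(i) *$H(C,\delta)\le K(q^7+q^4\delta^{-1})\log^2q$ for $q^{-4}\le\delta\le1$.*

(ii) *Each of the two factors $C'$ satisfies $\mathcal N_{\rm det}(C',\gamma)\le K(q^7+q^4\gamma^{-1})\log^3q$ for $8q^{-4}\le\gamma\le1$.*

(iii) *$\mathcal N_{\rm cvx}\big(C,\,1/(11q^3)\big)\ge q^8/5$.*

*Proof.* Assertions (i) and (ii) follow as in Theorem 4.1. For (iii), put

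$$P=q^4,\quad D=2q^7,\quad T=\lfloor q^8/5\rfloor,\quad\sigma=10\sqrt{\frac{\log q}D},\quad\eta=\frac1{4qN}.$$

Fix a deterministic method with queries $x_1,\dots,x_T\in C$ and output $x_{T+1}\in C$. We answer it by a random procedure, and show that with positive probability the answers come from a convex function on which it fails.

*Step 1: hidden data.* Choose independent uniform words $w_1,\dots,w_P$, and denote the letters of $w_c$ by $p_{l,c}$. Independently, split the first $D/2$ columns of a Haar orthogonal matrix into isometries $O_{l,c}:\mathbb R^{q^2}\to\mathbb R^D$, for $l\in[q]$ and $c\in[P]$. Define the unit vectors

$$e_{l,c,p}=O_{l,c}a_p/\sqrt q.$$

Let $\Pi_l$ be the orthogonal projection onto the complement of the ranges of all $O_{j,c}$ with $j\le l$. Its rank is at least $D/2$.

Write $x=(u,y_1,\dots,y_P)$ and $\xi=u/\sqrt D$. For $|e|\le1$, the map $x\mapsto\langle e,\xi\rangle$ is 1-Lipschitz. Set

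$$\lambda_{l,c,p}(x)=\langle e_{l,c,p},\xi\rangle+y_c(\kappa(w_c^l,p)),\qquad \nu_{l,c,p}=\frac1N+\lambda_{l,c,p}-\frac1N\sum_{p'}\lambda_{l,c,p'}.$$

Each $\nu_{l,c,p}$ is 4-Lipschitz, and their average over $p$ is identically $1/N$.

Define $x^*$ by $\xi^*=\sum_{l,c}e_{l,c,p_{l,c}}$ and $y_c^*=y^{w_c}$. Since $|u^*|=\sqrt{DPq}=\sqrt2q^6$, we have $x^*\in C$. By (4.1),

$$\nu_{l,c,p}(x^*)=\mathbf 1[p=p_{l,c}].\tag{4.6}$$

*Step 2: the answers.* Maintain a current level $l$, initially $1$. Only the tags and isometries of levels up to $l$ have been revealed, and all letters of earlier levels are confirmed.

Given $x_k$, order the pairs $(c,p)$ by decreasing $\nu_{l,c,p}(x_k)$, breaking ties by a fixed rule. Test in this order whether $p_{l,c}=p$. As soon as all $P$ letters of the level are confirmed, now or in earlier rounds, advance to the next level and start again with the same $x_k$. Abort if level $q$ is completed. Otherwise, end the round at the first negative test.

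Let that test concern $(l,c,p)$, and write $l_k=l$. Then $(c,p)$ maximizes $\nu_{l,c,p}(x_k)$ among the pairs with $p\ne p_{l,c}$. Moreover, some letter $p_{l,c'}$ is still unconfirmed, so no pair $(c',p')$ precedes $(c,p)$ in the order. Hence

$$\nu_{l,c,p}(x_k)\ge\max_{p'}\nu_{l,c',p'}(x_k)\ge1/N.$$

Let $d_k=\Pi_l\xi_k/|\Pi_l\xi_k|$, or $d_k=0$ if $\Pi_l\xi_k=0$. Define the 5-Lipschitz affine function

$$F_k(x)=\nu_{l,c,p}(x)+2\sigma(q-l)\langle d_k,\xi\rangle-l\eta.$$

It satisfies

$$F_k(x_k)\ge\frac1N+2\sigma(q-l)|\Pi_l\xi_k|-l\eta\ge\frac3{4N}.\tag{4.7}$$

Answer with the value at $x_k$ of

$$f_k=\frac15\Big(\max_{j\le k}F_j-\frac1{4N}\Big),$$

and with the gradient of its first maximizing piece. Process $x_{T+1}$ in the same way, and put $f=f_{T+1}$. This function is convex and 1-Lipschitz.

*Step 3: a good event.* Each round contains at most one negative test, and $T+1\le qP(N-1)/4$. By Lemma 2.2, the procedure aborts with probability at most $e^{-qP/8}$.

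We require, for every completed round $k$, with $l=l_k$, and for all $l'>l$, $c$ and $p$, that

$$|\langle e_{l',c,p},\xi_k\rangle|\le\sigma|\Pi_l\xi_k|,\qquad |y_{k,c}(\kappa(w_c^{l'},p))|\le\frac\eta2,\qquad\langle d_k,\xi^*\rangle\le\sigma\sqrt{Pq}.\tag{4.8}$$

To estimate the probability, fix $k$ and $l$. Condition on all letters and on the tags and isometries of levels up to $l$. These data determine whether $l_k=l$, and in that case they determine $x_k$ and $d_k$.

Each $e_{l',c,p}$ is then uniform on the unit sphere of the range of $\Pi_l$. The vector $\Pi_l\xi^*$ is rotationally invariant in that range and has length at most $\sqrt{Pq}$. By (2.3), the first and third inequalities each fail with probability at most $2q^{-25}$.

The tag of $w_c$ at level $l'$ is still uniform. By (4.2), at most $(2/q)/(\eta/2)=16q^3$ tags $t$ satisfy $\max_r|y_{k,c}(l',p,t,r)|>\eta/2$. The second inequality therefore fails with probability at most $16q^{-17}$.

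There are at most $q^8$ rounds and $q^8$ triples $(l',c,p)$, so the total failure probability is $O(1/q)$. Fix an outcome in which the procedure does not abort and (4.8) holds.

*Step 4: consistency.* We claim that $F_{k'}(x_k)\le F_k(x_k)$ whenever $k'>k$. Put $l=l_k$ and $r=|\Pi_l\xi_k|$. Since $d_{k'}$ lies in the range of $\Pi_l$, we have $\langle d_{k'},\xi_k\rangle\le r$.

If $l_{k'}=l$, the claim follows from this inequality and the maximality in Step 2. If $l_{k'}=l'>l$, then (4.8) gives $\nu_{l',c,p}(x_k)\le1/N+2\sigma r+\eta$ for all $c,p$. Hence, by (4.7),

$$F_{k'}(x_k)\le\frac1N+2\sigma r+\eta+2\sigma(q-l-1)r-(l+1)\eta\le F_k(x_k).$$

Thus every answer is the value and a subgradient of $f$. Repeated queries receive the same answer, because the first maximizing piece is used.

*Step 5: conclusion.* By (4.6) and (4.8), for large $q$ and every $k$,

$$F_k(x^*)\le2\sigma^2q\sqrt{Pq}=100q^{-7/2}\log q\le\frac1{4N}.$$

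So $f(x^*)\le0$. On the other hand, (4.7) gives $f(x_{T+1})\ge1/(10N)>1/(11q^3)$. The method fails on $f$. □

**Remark 4.2.** (i) At tolerance of order $q^{-3}$, both theorems give a gap of order $q$, up to logarithms. A polynomial gap remains when the entropy and the complexities of the factors are measured at a tolerance smaller by the factor $\sqrt q$. By (2.2), the same holds for the sequential fat-shattering dimension. More generally, no quantity that is subadditive over products can agree with any of the three complexities up to such logarithmic losses.

(ii) The theorems concern a prescribed tolerance on a sequence of domains in the maximum norm. They make no claim about the Euclidean norm, or about asymptotic exponents on one fixed domain. Indeed, if $C\subseteq[-1,1]^n$ and $H(C,\delta)\le A\delta^{-p}$ for all $\delta>0$, with $p\ge1$, then Proposition 3.1 gives $\mathcal N_{\rm det}(C,\gamma)=O_p(1+A\gamma^{-p}\log(2/\gamma))$.

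(iii) We have not determined the largest possible gap. For domains in $[-1,1]^n$ of positive entropy, the worst ratio of $\mathcal N_{\rm ran}(C,\gamma)$ to $H(C,\gamma/8)$ lies between $\gamma^{-1/3}$ and $\gamma^{-1}$, up to logarithms. We also leave open whether Theorem 4.2 extends to randomized methods.
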